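\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\I{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\QQ{\mathsf{Q}}
\def\EE{\mathsf{E}}

\begin{document}
\title{A short proof of the continuity criterion for the projection mapping in semi-continuous absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} In this paper, we give a short proof of the following theorem of Piunovskiy and Zhang. Let a Markov decision process (MDP) with a Borel state space and a compact metrizable action space be absorbing at an isolated state for a given initial distribution. Let its transition kernel be either set-wise continuous in the action or weakly continuous in the state-action pair. Then the projection from strategic measures to occupation measures is continuous in the weak topologies if and only if the model is uniformly absorbing. The earlier proofs quote the compactness of the space of strategic measures from the work of Sch\"al, Nowak and Balder. We obtain it by one induction covering both continuity conditions, and the theorem then follows in a few lines. Only textbook measure theory and topology are quoted. We also show, by a model with a single relevant decision, that absorption alone does not suffice.
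\bigskip

\par\noindent{\bf Keywords:} Markov decision processes. Uniformly absorbing model. Strategic measures. Projection mapping.
\bigskip

\par\noindent{\bf AMS 2020 subject classification:} 90C40, 60J05, 60B10

\section{Introduction}

In this paper, we study a Markov decision process (MDP) with Borel state and action spaces, a fixed initial distribution, and an isolated state $0$ that cannot be left. The model is absorbing if every strategy leads to $0$ in finite mean time. It is uniformly absorbing, a notion due to \cite{FP}, if the series expressing this mean time converges uniformly over the strategies. Each strategy has a strategic measure, the law of the whole trajectory, and an occupation measure, which counts the expected visits to state-action pairs before absorption. The projection mapping $O$ sends the former to the latter. Its continuity matters because it carries compactness from the space ${\cal P}$ of strategic measures to the space ${\cal D}$ of occupation measures, over which total cost problems are solved.

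The continuity of $O$ was used in \cite[Lemma 4.7]{FR} for absorbing models that are semi-continuous, i.e., satisfy one of the compactness-continuity conditions (S) and (W) recalled below. Piunovskiy and Zhang \cite{PZ} showed that it can fail, and proved that, for such models, it is equivalent to uniform absorption. Dufour and Prieto-Rumeau \cite{DP2} extended this result to state-dependent action sets and, under suitable conditions, to absorbing sets that are not isolated. They also showed that, in the setting of \cite{PZ}, the weak compactness of ${\cal D}$ is a third equivalent property. Related results on the weak-strong topology are in \cite{DP1,ZZ}.

The substantial step in the criterion of \cite{PZ} is to extract a limiting strategy from a sequence of strategies. Both \cite{PZ} and \cite{DP2} take this step by quoting the weak compactness of ${\cal P}$. Under (W), this is \cite[Theorem 5.6]{Schal}. Under (S), it comes from compactness in Sch\"al's ws$^\infty$-topology \cite[Theorem 6.6]{Schal}, which coincides on ${\cal P}$ with the weak topology by a theorem of Nowak \cite{Nowak}. An extension of these results is in \cite{Balder89}, an elementary proof of Nowak's theorem is in \cite{KPZ}, and a simple proof of a related compactness result for stationary strategies is in \cite{Yush}.

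Our contribution is a proof of the criterion that quotes none of these results and takes about a page and a half, compactness included. We place the state space inside the Hilbert cube, where a convergent subsequence exists automatically. We read a strategy off the limit, and check by induction on time that this strategy generates the limit. Conditions (S) and (W) differ in one paragraph only, and neither a tightness estimate nor the ws$^\infty$-topology is needed. The criterion is then Dini's theorem for the tails of the mean absorption time. We also give a shorter proof of the negative result of \cite{PZ}, using a different example.

The statements proved here are known, and so are the individual devices. The truncation in the sufficiency part is that of \cite{FR,PZ}. Testing the total mass of the occupation measure in the necessity part goes back to \cite{PZ}; see also \cite[Theorem 3.3]{DP2}. Dini's theorem is applied on ${\cal P}$, to another sequence of functions, in \cite[Proposition 2.7]{DP2}. Compactifying the state space is a standard substitute for tightness. Under (S), we use the principle that weak convergence, together with set-wise convergence of the state marginals, allows integrands that are only measurable in the state; see \cite{Schal,Balder01}. We verify the case we need by the Scorza-Dragoni argument, a version of which also underlies \cite{Nowak}. The simplification lies in combining these devices into a single induction.

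The paper proceeds as follows. Section \ref{secModel} sets up the model, and Section \ref{secFacts} lists the textbook facts that we use. The results are stated in Section \ref{secMain}, and the example is described in Section \ref{secExample}. Section \ref{secProof} contains the proofs, and Section \ref{secConclusion} concludes.

\section{Model description}\label{secModel}

We follow the notation of \cite{PZ}. A Borel space is a Borel subset of a Polish space, with the relative topology, and measurable means Borel measurable. We write $\I\{\cdot\}$ for the indicator and $\|\cdot\|$ for the supremum norm. Every set of finite measures carries the weak topology, which is the coarsest one making the integrals of all bounded continuous functions continuous.

An MDP model $\{{\bf X},{\bf A},p\}$ consists of nonempty Borel spaces ${\bf X}$ of states and ${\bf A}$ of actions, and a stochastic kernel $p(dy|x,a)$ on ${\bf X}$ given ${\bf X}\times{\bf A}$. For a bounded measurable function $u$ on ${\bf X}$, put
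\[
pu(x,a):=\int_{\bf X}u(y)p(dy|x,a).
\]
Let ${\bf H}:={\bf X}\times({\bf A}\times{\bf X})^\infty$, with the product topology and the coordinates $X_0,A_1,X_1,\dots$. For $t\ge0$, the history $H_t:=(X_0,A_1,\dots,X_t)$ takes values in ${\bf H}_t:=({\bf X}\times{\bf A})^t\times{\bf X}$.

A strategy $\pi=\{\pi_t\}_{t\ge1}$ is a sequence of stochastic kernels $\pi_{t+1}$ on ${\bf A}$ given ${\bf H}_t$, $t\ge 0$. An initial distribution $\PP_0$ on ${\bf X}$ is fixed throughout. The strategic measure of $\pi$ is the unique probability measure on ${\bf H}$ under which $X_0$ has the law $\PP_0$ and, for each $t\ge0$,
\begin{itemize}
\item the conditional law of $A_{t+1}$ given $H_t$ is $\pi_{t+1}(\cdot|H_t)$;
\item the conditional law of $X_{t+1}$ given $(H_t,A_{t+1})$ is $p(\cdot|X_t,A_{t+1})$.
\end{itemize}
The set of all strategic measures is ${\cal P}$. Expectations under $\PP,\PP^k\in{\cal P}$ are written as $\EE,\EE^k$.

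\begin{definition}
The model is semi-continuous if ${\bf A}$ is compact and at least one of the following conditions holds.
\begin{itemize}
\item[(S)] For each bounded measurable $u$ and each $x\in{\bf X}$, the function $pu(x,\cdot)$ is continuous on ${\bf A}$.
\item[(W)] For each bounded continuous $u$, the function $pu$ is continuous on ${\bf X}\times{\bf A}$.
\end{itemize}
\end{definition}

Suppose that $0$ is an isolated point of ${\bf X}$ with $p(\{0\}|0,a)\equiv1$, and let $T_0:=\inf\{t\ge0:X_t=0\}$. For $n\ge0$ and $\PP\in{\cal P}$, put
\[
r_n(\PP):=\sum_{t=n}^\infty\PP(T_0>t)=\sum_{t=n}^\infty\PP(X_t\ne0),
\]
so that $r_0(\PP)=\EE[T_0]$.

\begin{definition}
The model is absorbing (at $0$, for $\PP_0$) if $r_0(\PP)<\infty$ for all $\PP\in{\cal P}$. It is uniformly absorbing if, in addition, $\sup_{\PP\in{\cal P}}r_n(\PP)\to0$ as $n\to\infty$.
\end{definition}

In an absorbing model, the occupation measure corresponding to $\PP\in{\cal P}$ is the finite measure $O(\PP)$ on $({\bf X}\setminus\{0\})\times{\bf A}$ given by
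\[
O(\PP)(\Gamma):=\sum_{t=0}^\infty\PP\big((X_t,A_{t+1})\in\Gamma\big).
\]
This defines the projection mapping $O$ from ${\cal P}$ onto ${\cal D}:=O({\cal P})$.

The last notion is needed only for the example. When ${\bf X}$ is countable and discrete, a uniform Lyapunov function \cite[Definition 7.4]{Altman} is a function $\mu:{\bf X}\to[1,\infty)$ such that, for all $x\in{\bf X}$,
\begin{equation}\label{eLyap}
a\mapsto\sum_{y\ne0}p(y|x,a)\mu(y)\quad\mbox{is continuous and does not exceed }\mu(x)-1,
\end{equation}
and which satisfies a further limiting condition that we shall not use.

\section{Some relevant facts}\label{secFacts}

Besides the theorems of Tietze and Stone--Weierstrass, we use the following facts. None of them concerns MDPs.

\begin{proposition}\label{pFacts}
Let ${\bf Y}$ and ${\bf Z}$ be Borel spaces.
\begin{itemize}
\item[(a)] ${\bf Y}$ is homeomorphic to a Borel subset of the Hilbert cube $[0,1]^\infty$. The space of probability measures on ${\bf Y}$ is metrizable, and it is compact if ${\bf Y}$ is compact.
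\item[(b)] Let ${\bf Y}$ be a Borel subset of ${\bf Z}$, and let $\nu_k,\nu$ be probability measures concentrated on ${\bf Y}$. If $\nu_k\to\nu$ weakly on ${\bf Z}$, then $\nu_k\to\nu$ weakly on ${\bf Y}$.
\item[(c)] Every probability measure on ${\bf Y}\times{\bf Z}$ has the form $\nu(dy)q(dz|y)$, where $\nu$ is its marginal on ${\bf Y}$ and $q$ is a stochastic kernel.
\item[(d)] (Lusin.) Let $\nu$ be a probability measure on ${\bf Y}$, let $\Phi$ be a measurable mapping from ${\bf Y}$ to a separable metric space, and let $\varepsilon>0$. Then there is a closed set $F\subseteq{\bf Y}$ with $\nu({\bf Y}\setminus F)<\varepsilon$ such that the restriction of $\Phi$ to $F$ is continuous.
\end{itemize}
\end{proposition}
\par\noindent\textit{Proof.} For (a), see \cite[Theorem 4.14]{Kechris} and \cite[Propositions 7.20 and 7.22]{BS}. Part (b) follows from the portmanteau theorem \cite[Theorem 17.20]{Kechris}, because the open subsets of ${\bf Y}$ are the traces of those of ${\bf Z}$. Part (c) is \cite[Corollary 7.27.2]{BS}, and (d) is \cite[Theorem 17.12]{Kechris}. $\hfill\Box$

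\section{Main results}\label{secMain}

The two theorems below are Theorems 1 and 2 of \cite{PZ}. The first shows that absorption alone does not make $O$ continuous.

\begin{theorem}\label{tExample}
There are an MDP model with a countable discrete state space and an initial distribution such that:
\begin{itemize}
\item[(a)] the model is semi-continuous, and ${\cal P}$ is compact;
\item[(b)] the model is absorbing;
\item[(c)] the model is not uniformly absorbing;
\item[(d)] ${\cal D}$ is not compact;
\item[(e)] $O$ is not continuous;
\item[(f)] there is no uniform Lyapunov function.
\end{itemize}
\end{theorem}
This is proved in Subsection \ref{ssExample}. The second theorem is the criterion, which is our main concern.

\begin{theorem}\label{tMain}
Let the MDP model be semi-continuous and absorbing at the isolated state $0$ for $\PP_0$. Then $O:{\cal P}\to{\cal D}$ is continuous in the weak topologies if and only if the model is uniformly absorbing for $\PP_0$.
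\end{theorem}
This is proved in Subsection \ref{ssMain}. There, semi-continuity enters only through the next statement, which is due to Sch\"al \cite{Schal}; see also \cite{Nowak,Balder89}.

\begin{proposition}\label{pCompact}
If the MDP model is semi-continuous, then, for every initial distribution, ${\cal P}$ is compact in the weak topology.
\end{proposition}
We prove it from Proposition \ref{pFacts} in Subsection \ref{ssCompact}.

\section{Example}\label{secExample}

The model behind Theorem \ref{tExample} encodes the familiar random variables that equal $k$ with probability $1/k$ and vanish otherwise.

\begin{example}\label{ex1}
Let ${\bf X}:=\{s\}\cup\{0,1,2,\dots\}$ be discrete, let ${\bf A}:=\{0\}\cup\{1/k:k\ge1\}$ have the Euclidean topology, and let the process start at $s$. The transitions are as follows.
\begin{itemize}
\item At $s$, the action $0$ leads to the state $0$. The action $1/k$ leads to the state $k$ with probability $1/k$, and to the state $0$ otherwise.
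\item Under every action, each state $x\in\{1,2,\dots\}$ leads to $x-1$, and the state $0$ leads to itself.
\end{itemize}
\end{example}

The example in \cite{PZ} has the additional merit of using only two actions. Here the action space is infinite, but only the first decision affects the states, so there is no Bellman equation to solve.

\section{Proof of the statements}\label{secProof}

\subsection{Proof of Theorem \ref{tExample}}\label{ssExample}

Consider Example \ref{ex1}, and let $\PP^k$ be the strategic measure of the strategy that always selects $1/k$.

(a) The set ${\bf A}$ is compact, and $0$ is its only non-isolated point. We have $|pu(s,a)-pu(s,0)|\le2a\|u\|$, and $pu(x,\cdot)$ is constant for $x\ne s$. Hence (S) holds, and ${\cal P}$ is compact by Proposition \ref{pCompact}.

(b) Given $A_1=1/k$, the time $T_0$ equals $1+k$ with probability $1/k$, and equals $1$ otherwise. Given $A_1=0$, it equals $1$. Thus $\EE[T_0]=1+\PP(A_1\ne0)\le2$ for all $\PP\in{\cal P}$.

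(c) For $1\le n\le k$, we have $r_n(\PP^k)=(k-n+1)/k$. Letting $k\to\infty$ gives $\sup_{\PP\in{\cal P}}r_n(\PP)\ge1$ for all $n\ge1$.

(d) The measure $O(\PP^k)$ gives mass at most $1/k$ to each set $\{j\}\times{\bf A}$, $j\ge1$, and mass $1$ to their union. All these sets have continuous indicators. A cluster point of $\{O(\PP^k)\}_{k\ge1}$ would therefore give mass $0$ to each of them and mass $1$ to their union, which is impossible.

(e) This follows from (a) and (d), since ${\cal D}=O({\cal P})$.

(f) The bound in (\ref{eLyap}) forces $\mu(k)\ge k$, by induction on $k\ge1$. For $x=s$, the sum in (\ref{eLyap}) then equals $\mu(k)/k\ge1$ at $a=1/k$. It vanishes at $a=0$, so it is not continuous. $\hfill\Box$

\subsection{Proof of Theorem \ref{tMain}}\label{ssMain}

Let $g$ be a bounded continuous function on $({\bf X}\setminus\{0\})\times{\bf A}$, and extend it by $g(0,a):=0$. Since the state $0$ is isolated, the extension is continuous. Hence
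\[
S_n^g(\PP):=\EE\left[\sum_{t=0}^{n-1}g(X_t,A_{t+1})\right]
\]
is continuous in $\PP\in{\cal P}$. By the definition of $O$,
\begin{equation}\label{eTail}
\left|\int g\,dO(\PP)-S_n^g(\PP)\right|\le\|g\|\,r_n(\PP),
\qquad
\int 1\,dO(\PP)-S_n^1(\PP)=r_n(\PP).
\end{equation}

Suppose that the model is uniformly absorbing. By the first relation in (\ref{eTail}), $\int g\,dO(\cdot)$ is a uniform limit of continuous functions, so it is continuous. As $g$ is arbitrary, $O$ is continuous.

Suppose that $O$ is continuous. By the second relation in (\ref{eTail}), each $r_n$ is continuous. Since the model is absorbing, $r_n\downarrow0$ pointwise. For each $\varepsilon>0$, the open sets $\{r_n<\varepsilon\}$ thus increase to ${\cal P}$. By Proposition \ref{pCompact}, they equal ${\cal P}$ for all large $n$. This is uniform absorption. $\hfill\Box$

\subsection{Proof of Proposition \ref{pCompact}}\label{ssCompact}

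Fix one of (S) and (W) that holds. Let ${\cal F}$ consist of the bounded measurable functions on ${\bf X}$ in the first case, and of the bounded continuous ones in the second. Since ${\cal P}$ is metrizable, it suffices to show that each sequence $\{\PP^k\}$ in ${\cal P}$ has a subsequence converging in ${\cal P}$.

\medskip
\par\noindent\textit{The limiting strategy.}
By Proposition \ref{pFacts}(a), we may regard ${\bf X}$ as a Borel subset of ${\bf K}:=[0,1]^\infty$. Replacing ${\bf X}$ with ${\bf K}$ in ${\bf H}$ and ${\bf H}_t$ gives compact metrizable spaces $\bar{\bf H}$ and $\bar{\bf H}_t$. We keep the same names for the coordinates, and view strategic measures as measures on $\bar{\bf H}$. After passing to a subsequence, $\PP^k$ converges weakly on $\bar{\bf H}$ to a probability measure $\QQ$.

By Proposition \ref{pFacts}(c), for each $t\ge0$, there is a stochastic kernel $\pi_{t+1}$ on ${\bf A}$ given $\bar{\bf H}_t$ that is a conditional law of $A_{t+1}$ given $H_t$ under $\QQ$. The restrictions of these kernels to the sets ${\bf H}_t$ form a strategy. Let $\PP\in{\cal P}$ be its strategic measure. We show by induction on $t\ge0$ that
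\begin{itemize}
\item[(i)] $H_t$ has the same law under $\QQ$ and $\PP$;
\item[(ii)] $\EE^k[u(X_t)]\to\EE[u(X_t)]$ for all $u\in{\cal F}$.
\end{itemize}
This suffices: (i) for all $t$ means that $\QQ=\PP$, and then $\PP^k\to\PP$ weakly on ${\bf H}$ by Proposition \ref{pFacts}(b).

\medskip
\par\noindent\textit{The induction.}
Both assertions hold for $t=0$, since $X_0$ has the law $\PP_0$ under $\PP$ and under every $\PP^k$, and hence under $\QQ$. Assume them for $t$, and put $Z_t:=(H_t,A_{t+1})$. By (i) and the choice of $\pi_{t+1}$, the law of $Z_t$ is the same under $\QQ$ and $\PP$. In particular, it is concentrated on ${\bf H}_t\times{\bf A}$, and Proposition \ref{pFacts}(b) gives
\begin{equation}\label{eZ}
\EE^k[f(Z_t)]\to\EE[f(Z_t)]\quad\mbox{for all bounded continuous $f$ on ${\bf H}_t\times{\bf A}$.}
\end{equation}
We claim that, for all such $f$ and all $u\in{\cal F}$,
\begin{equation}\label{eNext}
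\EE^k[f(Z_t)u(X_{t+1})]\to\EE[f(Z_t)u(X_{t+1})].
\end{equation}
As $\PP^k$ and $\PP$ are strategic measures, $u(X_{t+1})$ can be replaced with $pu(X_t,A_{t+1})$ on both sides. Under (W), the function $pu$ is bounded and continuous, so (\ref{eNext}) is a case of (\ref{eZ}).

Under (S), we may assume that $\|f\|,\|u\|\le1$. The mapping $x\mapsto pu(x,\cdot)$ takes values in the separable Banach space $C({\bf A})$ of continuous functions on ${\bf A}$. It is measurable, because its distance from any element of $C({\bf A})$ is a supremum over a countable dense subset of ${\bf A}$. Given $\varepsilon>0$, Proposition \ref{pFacts}(d) provides a closed set $F\subseteq{\bf X}$ with $\PP(X_t\notin F)<\varepsilon$ on which this mapping is continuous. Then the restriction of $pu$ to $F\times{\bf A}$ is jointly continuous, and by Tietze's theorem it extends to a continuous function $v:{\bf X}\times{\bf A}\to[-1,1]$. Thus $|pu(x,a)-v(x,a)|\le2\,\I\{x\notin F\}$, and the two sides of (\ref{eNext}) differ by at most
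\[
\big|\EE^k[f(Z_t)v(X_t,A_{t+1})]-\EE[f(Z_t)v(X_t,A_{t+1})]\big|
+2\PP^k(X_t\notin F)+2\PP(X_t\notin F).
\]
By (\ref{eZ}) and (ii), this bound tends to $4\PP(X_t\notin F)<4\varepsilon$. As $\varepsilon$ is arbitrary, (\ref{eNext}) follows.

Taking $f\equiv1$ in (\ref{eNext}) gives (ii) for $t+1$. Next, apply (\ref{eNext}) to the restrictions of continuous functions $f$ on $\bar{\bf H}_t\times{\bf A}$ and $u$ on ${\bf K}$. Its left-hand side then also converges to $\int f(Z_t)u(X_{t+1})\,d\QQ$, so $\QQ$ and $\PP$ give the same integral to every such product. By the Stone--Weierstrass theorem, these products span a dense subspace of $C(\bar{\bf H}_{t+1})$. This gives (i) for $t+1$, and completes the proof. $\hfill\Box$

\begin{remark}
The sufficiency part of Theorem \ref{tMain} did not use semi-continuity. In the necessity part, the compactness of ${\bf A}$ cannot be omitted. To see this, delete the action $0$ from Example \ref{ex1}. Conditions (S) and (W) hold, and the model is still absorbing but not uniformly absorbing. Now every occupation measure has total mass $2$. For continuous $g$ with $0\le g\le1$, the functions $\int g\,dO(\cdot)$ and $\int(1-g)\,dO(\cdot)$ are lower semicontinuous, being increasing limits of $S_n^g$ and $S_n^{1-g}$. Their sum is constant, so both are continuous. Hence $O$ is continuous.
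\end{remark}

\section{Conclusion}\label{secConclusion}

For semi-continuous MDP models that are absorbing at an isolated state, we derived the equivalence between uniform absorption and the continuity of $O$ from textbook facts, in the generality of \cite{PZ}. The proof consists of one induction, which identifies a limit taken in a compactified trajectory space, followed by Dini's argument. It concerns the weak topology only. We have not reproved the statements of \cite{Schal,Nowak} on the ws$^\infty$-topology, which the criterion does not require, or the extensions in \cite{DP2}.

\end{document}
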